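# The Learning Curve of a Noisy Deep Architecture Is Determined by Percolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liu and Tao proposed that deep networks generalize because their layers lose information. Their work leaves two questions: (1) what is a necessary and sufficient condition for learnability; and (2) can information loss shrink the generalization error exponentially in the depth while the training error stays small? We answer both for networks of noisy neurons on an arbitrary directed acyclic graph, trained end to end. Keep each neuron independently with probability equal to its strong data processing constant, and let $B$ count the weight bits that remain connected to the output. For every architecture and every sample size $n$, the generalization error and the minimax excess risk of the worst network with that architecture both equal, up to universal constants,

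$$\sigma\sqrt{\mathbb E\min\{1,B/n\}},$$

where $\sigma^2$ bounds the second moment of the loss over the noise. Hence a family of architectures is learnable uniformly in the depth if and only if $B$ is bounded in probability. For convolutional networks with pooling, information about conditionally independent pixel detail is discounted exponentially in the depth, even when the training error is small. Finally, Boolean networks of unlimited size, with learned wiring, fan-in $k$ and contraction $\eta$, generalize at the rate $\sqrt{(\log d)/n}$ on $d$ inputs if and only if $k\eta<1$. The proofs rest on an exact representation of every noisy network as an average over its percolation clusters.

## 1 Introduction

Let $S=(Z_1,\dots,Z_n)$ be an i.i.d. sample from an unknown distribution $D$. A learning algorithm is a Markov kernel $P_{W|S}$ that selects the weights $W$ of a network. For a loss $\ell$, write

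$$R(w)=\mathbb E_{Z\sim D}\,\ell(w,Z),\qquad R_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad R^*=\inf_wR(w).$$

The expected generalization error is $G=\mathbb E[R(W)-R_S(W)]$. Since $\mathbb ER(W)=G+\mathbb ER_S(W)$, a bound on $G$ is useful only when the network can also fit the data.

Russo and Zou [13] and Xu and Raginsky [16] bound $G$ by the mutual information $I(S;W)$. Zhang, Liu and Tao [17] argued that $L$ layers, each retaining a fraction $\eta$ of the information, improve this to

$$G\le \eta^{L/2}\sqrt{2\sigma^2I(S;W)/n}.\tag{1}$$

They asked for a characterization of learnability, and for a way to add such layers without losing the fit.

Their argument treats a rank-deficient deterministic layer as a noisy channel. Such a layer may simply delete a coordinate that the learner never uses, which changes neither $G$ nor $I(S;W)$. He and Goldfeld [7] therefore study networks with dropout or additive noise, and prove bounds containing one contraction coefficient for each layer. The coefficient of a layer tends to one as the layer gets wider. Moreover, when the product of these coefficients is small, the output is almost independent of the input. Fathollah Pour and Ashtiani [5] obtain covering bounds for noisy networks, which grow with the number of parameters.

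We work with single neurons instead of layers. Declare each neuron open with probability equal to its contraction coefficient, and let $\mathcal C$ be the open cluster of the output. Theorem 2 shows that only the part of the weights and of the sample read by this cluster matters:

$$|G|\le\sqrt{\frac{2\sigma^2}{n}\,I(S_{\mathcal C};W_{\mathcal C}\mid\mathcal C)}.$$

Our main result, Theorem 4, pairs this with a lower bound for every graph and every $n$. It determines the learning curve of an architecture up to universal constants, and so characterizes learnability.

Percolation is known to control the decay of a signal in a noisy network, by work of Evans and Schulman [4] and Polyanskiy and Wu [12]. Learning requires control of all weight settings at once. We obtain it from a stronger statement (Theorem 1): the loss is *exactly* an average of functions that each see only one cluster, and the averaging costs nothing in second moment.

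Section 2 introduces the model, and Section 3 gives this representation. Section 4 derives the generalization bounds, including a valid form of (1). Section 5 gives the matching risk bound. Section 6 treats learnability, noisy SGD and binary classification. Section 7 discusses the results, Section 8 contains the proofs, and Section 9 concludes.

## 2 Noisy DNNs and Their Relationship to Percolation

All spaces are standard Borel, all maps are measurable, and logarithms are natural unless marked otherwise.

**Definition 1 (Contraction coefficient).** For a channel $K$ from $A$ to $T$, let $\eta(K)$ be the least constant such that $I(U;T)\le\eta(K)I(U;A)$ for every Markov chain $U\to A\to T$.

We use the following classical fact ([1]; see [12] for general alphabets). The number $\eta(K)$ is also the least $\eta$ such that

$$\operatorname{Var}\big(\mathbb E[g(T)\mid A]\big)\le\eta\operatorname{Var}\big(g(T)\big)\tag{2}$$

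for every law of $A$ and every bounded $g$. Three standard examples [12] are:

- Dropout with keep probability $p$ has $\eta(K)\le p$.
- Flipping a bit with probability $\delta$ has $\eta(K)=(1-2\delta)^2$.
- Adding $\mathcal N(0,\tau^2\mathrm I)$ to a vector of norm at most one has $\eta(K)\le\Pr(|\mathcal N(0,\tau^2)|\le1)$, in every dimension.

**Definition 2 (Noisy network).** The neurons $1,\dots,N$ and a readout $o$ are the vertices of a directed acyclic graph, listed in topological order. Each vertex $v$ reads the outputs of its parents $\mathrm{pa}(v)$ and a fixed set of coordinates of $(w,z)$. Neuron $v$ computes and emits

$$A_v=f_v(w,z,T_{\mathrm{pa}(v)}),\qquad T_v\sim K_v(\cdot\mid A_v),$$

where $\eta(K_v)\le\eta_v\in(0,1]$ and the channels act independently. The readout computes a bounded real number $\Lambda=f_o(w,z,T_{\mathrm{pa}(o)})$. The loss is $\ell(w,z)=\mathbb E\Lambda$, and we assume

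$$\mathbb E\Lambda^2\le\sigma^2\quad\text{for all }(w,z).\tag{3}$$

The maps $f_v$ are arbitrary, and neurons may be vector valued. Several neurons may read the same weight, as in a convolution. Adding a constant to the loss changes neither $G$ nor the excess risk, so a readout with values in $[0,1]$ can be treated with $\sigma=1/2$.

For measurability, we assume that the output laws of each channel with $\eta_v<1$ form a separable set in total variation. This covers countable alphabets and additive noise with a density.

**Definition 3 (Cluster).** Declare each neuron $v$ open with probability $\eta_v$, independently of everything else. The cluster $\mathcal C$ consists of the open neurons joined to the readout by a directed path of open neurons.

For a set $C$ of neurons, $w_C$ and $z_C$ denote the coordinates read by the readout or by some neuron in $C$. We put $S_C=((Z_1)_C,\dots,(Z_n)_C)$.

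## 3 Information Loss as Erasure

We first show that $\eta(K)$ is the probability with which one must look at the input of $K$ in order to imitate a statistic of its output.

**Lemma 1 (proved in 8.1).** *Let $0<\eta<1$ and $\xi\sim\mathrm{Bernoulli}(\eta)$. Then $\eta(K)\le\eta$ if and only if the following holds. For every bounded $g$, with $\mu(a)=\mathbb E[g(T)\mid A=a]$, there is a constant $c$ such that*

$$\mathbb E\Big[\Big(c+\frac{\xi}{\eta}\big(\mu(a)-c\big)\Big)^2\Big]\le\mathbb E[g(T)^2\mid A=a]\quad\text{for every input }a.\tag{4}$$

The variable inside the square has mean $\mu(a)$, and it does not depend on $a$ when $\xi=0$. The lemma is a dual form of the fact that an erasure channel with pass probability $\eta(K)$ is less noisy than $K$ [12, 8]. Its proof uses only pairs of inputs, in agreement with [9].

Applying the lemma to each neuron in turn, starting from the output, gives the representation.

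**Theorem 1 (proved in 8.2).** *For every noisy network there are bounded functions $F_C$, indexed by sets of neurons, such that for all $(w,z)$,*

$$\ell(w,z)=\mathbb E_{\mathcal C}\,F_{\mathcal C}(w_{\mathcal C},z_{\mathcal C}),\qquad\mathbb E_{\mathcal C}\,F_{\mathcal C}(w_{\mathcal C},z_{\mathcal C})^2\le\sigma^2.$$

For dropout, this is the familiar view of a network as an ensemble of subnetworks. For other channels, $F_C$ may take values far outside the range of the readout. The second inequality keeps this under control.

## 4 Percolation Bound on the Generalization Error of DNNs

**Theorem 2 (proved in 8.3).** *Let $I_C=I(S_C;W_C)$. For every noisy network, every distribution and every algorithm,*

$$|G|\le\sqrt{2\sigma^2\,\mathbb E_{\mathcal C}\min\{3,\;I_{\mathcal C}/n\}}.$$

We apply this to convolution and pooling. Place the pixels (layer $0$) and the neurons of layers $1,\dots,L$ on finite subsets of $\mathbb Z^\nu$. The neuron at position $u$ reads the positions $su+\{0,\dots,r-1\}^\nu$ of the previous layer, where $r\ge s\ge2$. It represents all feature channels at that position, and its contraction coefficient is at most $\eta<1$. The readout is an arbitrary function of the weights, the label and layer $L$. Put

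$$\kappa=\Big\lceil\frac{r-1}{s-1}\Big\rceil^{\nu},\qquad\bar\eta=1-(1-\eta)^\kappa<1.$$

For non-overlapping windows, $\bar\eta=\eta$.

**Theorem 3 (proved in 8.4).** *Suppose the pixels are independent given a variable $U$ that determines the label. Let $U^n$ be its values on the sample. For every algorithm and every pattern of weight sharing,*

$$|G|\le\sqrt{\frac{2\sigma^2}{n}\Big(\bar\eta^{\,L}\,I(S;W\mid U^n)+I(U^n;W)\Big)}.$$

*If $U$ takes values in a finite set $\mathcal U$, then*

$$|G|\le\bar\eta^{\,L/2}\sqrt{\frac{2\sigma^2}{n}I(S;W)}+\sqrt{\frac{2\sigma^2|\mathcal U|\log(n+1)}{n}}.\tag{5}$$

Here $U$ may be the class, or a clean image observed through sensor noise. The first term of (5) is exactly (1), with a rate independent of the size of the image.

**The exponential factor is attained.** Take $r=s$, and let the pixels be uniform signs independent of the label $Y\in\{\pm1\}$. Relay one pixel $X$ through $L$ bit-flip channels and multiply it by $W=\operatorname{sign}\sum_iY_iX_i$, with $n$ odd. Then $I(S;W)=\log2$, and $W$ is independent of the labels. For the zero-one loss,

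$$G=\frac{\eta^{L/2}}{2n}\,\mathbb E\Big|\sum_iY_iX_i\Big|\asymp\frac{\eta^{L/2}}{\sqrt n}.$$

**The training error can stay small.** We use von Neumann's majority construction [15]. Take $\nu=1$, $r=s=3$, and $m3^L$ pixels, each equal to the label flipped independently with probability $1/5$. Flip the output of every neuron with probability $1/10$, so that $\bar\eta=0.64$.

If the neurons take majorities, an error probability $p$ in one layer becomes $0.1+0.8(3p^2-2p^3)$ in the next. This is at most $1/5$ whenever $p\le1/5$. By Hoeffding's inequality, a vote of the $m$ top neurons errs with probability at most $e^{-0.18m}$. If the hypothesis space contains this network, empirical risk minimization satisfies both (5) and $\mathbb ER_S(W)\le e^{-0.18m}$ at every depth. This answers the second question.

## 5 Stability and a Matching Risk Bound

An *architecture* $\mathsf A$ consists of the graph, the numbers $\eta_v$, a finite set of weight bits, and the set of bits read by each vertex. A *network on* $\mathsf A$ is any choice of instance space, maps and channels satisfying Definition 2, where every vertex may read the example. Define

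$$\mathcal G_n(\mathsf A)=\sup_{\text{network}}\ \sup_{P_{W|S}}\ \sup_D\ |G|,\qquad\mathcal E_n(\mathsf A)=\sup_{\text{network}}\ \inf_{P_{W|S}}\ \sup_D\ \big(\mathbb ER(W)-R^*\big).$$

The quantity $|G|$ equals the rate of average replace-one hypothesis stability [14, 17]. Thus $\mathcal G_n$ is the stability that the architecture guarantees to every algorithm. The quantity $\mathcal E_n$ is the excess risk that it guarantees to the best algorithm.

Let $B$ be the number of distinct bits in $w_{\mathcal C}$, and put

$$M_n(\mathsf A)=\mathbb E\min\{1,B/n\}=\frac1n\sum_{t=1}^n\Pr(B\ge t).$$

**Theorem 4 (proved in 8.5).** *For every architecture and every $n\ge1$,*

$$\frac{\sigma}{15}\sqrt{M_n}\ \le\ \mathcal E_n\ \le\ \mathcal G_n\ \le\ 3\sigma\sqrt{M_n}.$$

*If the suprema are restricted to binary classifiers with the zero-one loss, then $M_n/40\le\mathcal E_n\le\mathcal G_n\le\frac32\sqrt{M_n}$.*

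Let $p_i$ be the probability that coordinate $i$ of $w$ belongs to $w_{\mathcal C}$. Once $n$ is at least the number of bits, $M_n=\sum_ip_i/n$. The effective number of parameters is therefore $\sum_ip_i$.

For example, take $d$ neurons with one private bit each, and follow them by $L-1$ parameter-free, non-overlapping pooling layers. If all $\eta_v=\eta$, the effective number of parameters is $d\eta^L$. For small $\varepsilon$, the sample complexity is then of order $\sigma^2d\eta^L/\varepsilon^2$, which decreases exponentially with the depth.

## 6 Learnability and Sample Complexity

### 6.1 A Necessary and Sufficient Condition

Call a family $(\mathsf A_L)$ of architectures *learnable* if $\sup_L\mathcal E_n(\mathsf A_L)\to0$ as $n\to\infty$. Let $B_L$ be the variable $B$ of $\mathsf A_L$.

**Corollary 1 (proved in 8.6).** *The family is learnable if and only if*

$$\lim_{t\to\infty}\ \sup_L\ \Pr(B_L>t)=0.$$

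*The same criterion holds for the zero-one loss. Under (3), $\sup_L\mathcal E_n(\mathsf A_L)=O(n^{-1/2})$ if and only if $\sup_L\mathbb EB_L<\infty$.*

In particular, suppose $\mathsf A_L$ consists of the neurons within distance $L$ of the readout in one infinite graph with finite fan-in. Suppose each neuron reads finitely many bits, at least one of them private. Then the family is learnable exactly when the cluster is almost surely finite.

Consider a complete $k$-ary pooling tree with $L$ levels, one private bit per neuron, and all $\eta_v=\eta$. There are three phases (see 8.6). The constants below depend on $k,\eta,\sigma$.

| Phase | Learning curve |
|---|---|
| $k\eta<1$ | $\mathcal E_n\asymp n^{-1/2}$ at every depth |
| $k\eta=1$ | $\sup_L\mathcal E_n\asymp n^{-1/4}$ |
| $k\eta>1$ | $\mathcal E_n\asymp\min\{1,\sqrt{(k\eta)^L/n}\}$ |

### 6.2 Generalization Error Bound With Noisy SGD

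Theorem 2 also covers real weights. Consider the updates

$$W_t=W_{t-1}-\alpha_tg_t+\tau_t\zeta_t,\qquad t=1,\dots,t_0.$$

Here $W_0$ is independent of $S$, and $\zeta_t$ is a fresh standard Gaussian vector. The direction $g_t$ may depend on the sample, on all earlier iterates and on auxiliary randomness.

**Theorem 5 (proved in 8.7).** *The output $W=W_{t_0}$ satisfies*

$$|G|\le\sqrt{\frac{\sigma^2}{n}\sum_{t=1}^{t_0}\frac{\alpha_t^2}{\tau_t^2}\sum_ip_i\,\mathbb Eg_{t,i}^2}.$$

This is the bound of Pensia, Jog and Loh [10], with each gradient coordinate discounted by its connection probability.

Training noise can also supply the channels. Suppose each neuron of a *deterministic* network has a private bias and a bounded pre-activation, and training ends by adding independent Gaussian noise to the biases. Both $R$ and $R_S$ are averages of single-example losses. On a single example, bias noise acts exactly as channel noise. Hence $G$ equals the generalization error of a noisy network with the unperturbed weights, and Theorem 2 applies.

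### 6.3 Binary Classification With Learned Wiring

We now let the algorithm choose the graph as well. Fix integers $k\ge2$ and $k_0\ge\log_2(k+1)$, and fix $0<\delta<1/2$. A hypothesis is a Boolean circuit of any size on $d\ge2$ input bits. Each gate is an arbitrary function of at most $k$ gates and at most $k_0$ input bits, and its output is flipped with probability $\delta$. The loss is the probability of misclassification.

Let $\mathcal G_n(L,d)$ be the supremum of $|G|$ over all distributions and all algorithms that output circuits with at most $L$ gates on any path. Put

$$\eta=(1-2\delta)^2,\qquad Q_L=\sum_{i=0}^{L-1}(k\eta)^i.$$

**Theorem 6 (proved in 8.8).** *There are $c_1,c_2>0$, depending only on $k,k_0,\delta$, such that:*

1. *If $k\eta<1$, then $\mathcal G_n(L,d)\le c_2\sqrt{(\log d)/n}$ for every $L$.*
2. *In all cases, $\mathcal G_n(L,d)\le c_2\sqrt{Q_L(L+\log d)/n}$.*
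3. *If $d\ge k_0L$ and $n\ge k^L$, then $\mathcal G_n(L,d)\ge c_1\sqrt{Q_L/n}$.*

*Consequently, a bound $O(\sqrt{(\log d)/n})$ holds uniformly in $L,d,n$ if and only if $k\eta<1$.*

The condition $k\eta<1$ is the signal decay condition of Evans and Schulman [4]. Theorem 6 shows that it is the exact threshold for size-free generalization at this rate. Above the threshold, a network with $k^L$ gates behaves like one with about $(k\eta)^L$ parameters. This has a consequence for computation.

**Corollary 2 (proved in 8.8).** *Let $k\eta>1$. Some Boolean function of $d$ bits cannot be computed with error at most $1/3$ on every input unless $L\ge(d-O(\log d))/\log_2(k\eta)$.*

Without noise, depth $d/\log_2k+O(1)$ suffices for every function when $k$ is a power of two, by a tree of multiplexers. The slowdown found in [4] at depth of order $\log d$ therefore persists at depth of order $d$.

## 7 Discussions

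### 7.1 Data-fitting and Generalization

Let $z=(x,y)$, and let $p$ be the probability that $z_{\mathcal C}$ contains some coordinate of $x$. Theorem 1 and the Cauchy–Schwarz inequality give

$$|\ell(w,(x,y))-\ell(w,(x',y))|\le2\sigma\sqrt p.$$

Fitting therefore requires the cluster to reach *some* part of the input, whereas generalization depends on *how much* it reaches. In a chain of layers, the input is reached entirely or not at all, so an exponential discount also destroys the fit. With pooling, each pixel is reached with exponentially small probability, while some pixel may be reached with probability close to one.

### 7.2 The Relationship to Signal Decay and Description Length

The inequality of Polyanskiy and Wu [12] shows that changing weight bit $i$ changes the loss by $O(\sigma\sqrt{p_i})$. Adding these effects leads to $\sum_i\sqrt{p_i}$, which stays bounded on a tree only when $k\sqrt\eta<1$. Coupling a bit flip with an erasure, in the spirit of Pippenger [11], gives the same threshold for the mean cluster size. Theorem 1 yields $\sqrt{\sum_ip_i}$, and Theorem 4 shows that this is the correct order.

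The discount on the pixels in Theorem 3 is closer to [12], because it compares input laws at fixed weights. The discount on learned weights and learned wiring is where we need the representation. The idea of bounding generalization through unbiased estimators with short descriptions and small variance appears in Daniely and Granot [2].

Our results have three limits. They require noise, either in the neurons or in private biases. The lower bound in Theorem 4 concerns the worst network on a graph and algorithms that output its weights, so a particular network may do better. For the zero-one loss on a general graph, we characterize learnability but only locate the rate between $M_n$ and $\sqrt{M_n}$.

## 8 Proofs

### 8.1 Proof of Lemma 1

Let $\operatorname{sd}(a)$ be the standard deviation of $g(T)$ given $A=a$, and put $\rho=\sqrt{\eta/(1-\eta)}$. The variable inside the square in (4) has mean $\mu(a)$ and variance $(\mu(a)-c)^2/\rho^2$. So (4) is equivalent to

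$$|\mu(a)-c|\le\rho\operatorname{sd}(a)\quad\text{for all }a.\tag{6}$$

By the law of total variance, (2) is equivalent to

$$\operatorname{Var}\mu(A)\le\rho^2\,\mathbb E\operatorname{sd}(A)^2.\tag{7}$$

Since $\operatorname{Var}\mu(A)\le\mathbb E(\mu(A)-c)^2$, (6) implies (7).

Conversely, apply (7) with $A$ equal to $a$ with probability $t\in(0,1)$, and to $a'$ otherwise. This gives

$$(\mu(a)-\mu(a'))^2\le\rho^2\Big(\frac{\operatorname{sd}(a)^2}{1-t}+\frac{\operatorname{sd}(a')^2}{t}\Big).$$

The infimum of the right side over $t$ is $\rho^2(\operatorname{sd}(a)+\operatorname{sd}(a'))^2$. Hence $\mu(a)-\rho\operatorname{sd}(a)\le\mu(a')+\rho\operatorname{sd}(a')$ for all $a,a'$, and (6) holds with

$$c=\sup_a\big(\mu(a)-\rho\operatorname{sd}(a)\big).\tag{8}$$

This completes the proof. ∎

### 8.2 Proof of Theorem 1

Let $\xi_v$ indicate that $v$ is open. These variables are independent of the network noise. Write $\mathcal C_{>v}=\mathcal C\cap\{v+1,\dots,N\}$. Because the order is topological, this set is determined by $\xi_{v+1},\dots,\xi_N$.

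For $v=N,N-1,\dots,0$ we construct bounded functions $H_v(w,z,t_1,\dots,t_v)$, determined by $\mathcal C_{>v}$, with two properties.

**(a)** $H_v$ depends only on those coordinates of $(w,z)$, and those $t_u$, that are read by a vertex of $\mathcal C_{>v}\cup\{o\}$.

**(b)** For every $(w,z)$, the variable $H_v(w,z,T_1,\dots,T_v)$ has mean $\ell(w,z)$ and second moment at most $\sigma^2$. Here expectations are over both $\xi$ and the network noise.

Start with $H_N=f_o$, and suppose $H_v$ has been constructed.

If $v$ has no child in $\mathcal C_{>v}\cup\{o\}$, then $v\notin\mathcal C$, and $H_v$ does not depend on $t_v$. Set $H_{v-1}=H_v$.

Otherwise call $v$ *explored*. In this case $v\in\mathcal C$ exactly when $\xi_v=1$. Fix $(w,z,t_1,\dots,t_{v-1})$, and apply Lemma 1 to the channel $K_v$ and the function

$$g=H_v(w,z,t_1,\dots,t_{v-1},\cdot).$$

Let $\mu$ be its conditional mean, and let $c$ be given by (8). If $\eta_v=1$, take $c=0$; then (4) holds by Jensen's inequality. Set

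$$H_{v-1}=c+\frac{\xi_v}{\eta_v}\Big(\mu\big(f_v(w,z,t_{\mathrm{pa}(v)})\big)-c\Big).$$

This function is bounded. It is also measurable: $\mu(a)$ and $\operatorname{sd}(a)$ are continuous in the output law for total variation, so the supremum in (8) can be taken over a fixed countable set.

The number $c$ is determined by $g$, $K_v$ and $\eta_v$, and does not involve $f_v$. So no new variable is read when $\xi_v=0$. When $\xi_v=1$, the only new variables are those read by $v\in\mathcal C$. This proves (a).

Now condition on $\xi_{v+1},\dots,\xi_N$ and $T_1,\dots,T_{v-1}$. Then $T_v\sim K_v(\cdot\mid A_v)$, and $\xi_v$ is still $\mathrm{Bernoulli}(\eta_v)$. Both $H_v$ and $H_{v-1}$ have conditional mean $\mu(A_v)$. By (4), the conditional second moment does not increase. This proves (b).

Finally, let $F_C$ be the function $H_0$ obtained when $\mathcal C=C$, and let $F_C=0$ if $C$ cannot occur. ∎

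The construction uses only the readout, the order and channels of the explored neurons, and the maps and parent lists of the neurons in $\mathcal C$. We need this in 8.8.

### 8.3 Proof of Theorem 2

We use a second-moment version of the bound in [13, 16].

**Lemma 2.** *Let $Z'\sim D$ be independent of $(S,W)$. For a function $F$, put*

$$a=\frac1n\sum_i\mathbb EF(W,Z_i)^2,\qquad b=\mathbb EF(W,Z')^2,\qquad V=\frac{a+2b}{3},$$

*and suppose $V<\infty$. Then $\Delta=\mathbb EF(W,Z')-\frac1n\sum_i\mathbb EF(W,Z_i)$ satisfies*

$$\Delta^2\le2V\min\{3,I(S;W)/n\}.$$

*Proof.* By the Cauchy–Schwarz inequality, $\Delta^2\le(\sqrt a+\sqrt b)^2\le\frac92V\le6V$.

For the other bound we use Delyon's inequality [3],

$$e^{x-x^2/6}\le1+x+x^2/3\qquad(x\in\mathbb R).$$

It holds because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$.

Let $m_j(w)=\mathbb EF(w,Z')^j$ for $j=1,2$. For $\lambda\in\mathbb R$, define

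$$\Psi(w,S)=\sum_{i=1}^n\Big[\lambda\big(F(w,Z_i)-m_1(w)\big)-\frac{\lambda^2}{6}F(w,Z_i)^2-\frac{\lambda^2}{3}m_2(w)\Big].$$

Delyon's inequality and $1+x\le e^x$ give $\mathbb E_Se^{\Psi(w,S)}\le1$ for almost every fixed $w$. The Donsker–Varadhan inequality then gives $\mathbb E\Psi(W,S)\le I(S;W)$. In other words,

$$-\lambda\Delta-\lambda^2V/2\le I(S;W)/n.$$

Optimizing over $\lambda$ proves the lemma. ∎

Apply Lemma 2 to $F_C$, the i.i.d. sample $S_C$ and the hypothesis $W_C$. Call the resulting quantities $\Delta_C$ and $V_C$. Theorem 1 holds for every $(w,z)$, so

$$G=\mathbb E_{\mathcal C}\Delta_{\mathcal C},\qquad\mathbb E_{\mathcal C}V_{\mathcal C}\le\sigma^2.$$

By the Cauchy–Schwarz inequality,

$$|G|\le\mathbb E_{\mathcal C}\sqrt{2V_{\mathcal C}\min\{3,I_{\mathcal C}/n\}}\le\sqrt{2\sigma^2\,\mathbb E_{\mathcal C}\min\{3,I_{\mathcal C}/n\}}.\qquad∎$$

### 8.4 Proof of Theorem 3

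The neuron at position $u$ of layer $j$ depends only on pixels in

$$s^ju+\big[0,\,(r-1)(s^j-1)/(s-1)\big]^\nu.$$

For a fixed pixel, each coordinate of such a $u$ lies in an interval of length less than $(r-1)/(s-1)$. So the pixel has at most $\kappa$ descendants in each layer. It is read by the cluster only if every layer contains an open descendant. The layers are independent, so this has probability at most $\bar\eta^L$.

Regard $U$ as a coordinate of the example. If the algorithm does not observe $U$, adding it leaves the mutual informations in the theorem unchanged. Enumerate the pixels, and let $X^i$ be the $n$ values of pixel $i$ in the sample. The $X^i$ are independent given $U^n$. Put

$$J_i=I(X^i;W,X^1,\dots,X^{i-1}\mid U^n).$$

The chain rule gives $\sum_iJ_i=I(S;W\mid U^n)$. For any set $P$ of pixels, it also gives

$$I\big((X^i)_{i\in P};W\mid U^n\big)=\sum_{i\in P}I\big(X^i;W,(X^j)_{j\in P,\,j<i}\mid U^n\big)\le\sum_{i\in P}J_i.$$

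Take $P$ to be the set of pixels read by the cluster, and average. Then

$$\mathbb E_{\mathcal C}I_{\mathcal C}\le I(U^n;W)+\bar\eta^L\,I(S;W\mid U^n).$$

Theorem 2 now proves the first claim.

For the second claim, run the algorithm on a uniformly random permutation of the sample. This preserves $G$. It does not increase $I(S;W)$, because mutual information is convex in the channel. The law of $W$ given $U^n$ now depends only on how often each value occurs, so $I(U^n;W)\le|\mathcal U|\log(n+1)$. Also $I(S;W\mid U^n)\le I(S;W)$, since $U^n$ is part of $S$. This proves (5). ∎

### 8.5 Proof of Theorem 4

**Upper bounds.** An empirical risk minimizer has $\mathbb ER_S(W)\le R^*$, so its excess risk is at most its generalization error. Hence $\mathcal E_n\le\mathcal G_n$. Since $I_{\mathcal C}\le B\log2$, Theorem 2 gives $\mathcal G_n\le\sqrt6\,\sigma\sqrt{M_n}$. For the zero-one loss, take $\sigma=1/2$.

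**Lower bounds.** We begin with a version of Assouad's argument.

**Lemma 3.** *Let $m\le n$ and $\beta_1,\dots,\beta_m\ge0$. Suppose that on examples $(j,y)\in\{1,\dots,m\}\times\{\pm1\}$,*

$$\ell(w,(j,y))=\mathrm{const}-y\,a_j(w),\qquad|a_j(w)|\le\beta_j.$$

*Suppose also that every vector $(\pm\beta_1,\dots,\pm\beta_m)$ equals $(a_j(w))_j$ for some $w$. Then every algorithm has, for some $D$, expected excess risk at least*

$$\frac1{8\sqrt2}\sqrt{\frac1n\sum_j\beta_j^2}.$$

*Proof.* Let $Q=\sum_j\beta_j^2$, which we may assume positive, and let $\pi_j=\beta_j^2/Q$. Call $j$ heavy if $\pi_j\ge1/(2n)$. Since $m\le n$, the heavy indices have total mass at least $1/2$. Put $\gamma_j=(8n\pi_j)^{-1/2}\le1/2$ for heavy $j$, and $\gamma_j=0$ otherwise.

For $\epsilon\in\{\pm1\}^m$, let $D_\epsilon$ draw $j$ from $\pi$ and then draw $y$ with mean $\epsilon_j\gamma_j$. The excess risk of $w$ is

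$$\sum_j\pi_j\gamma_j\big(\beta_j-\epsilon_ja_j(w)\big).$$

Suppose $\epsilon$ and $\epsilon'$ differ only at a heavy $j$. Then

$$\mathrm{KL}(D_\epsilon^n\,\|\,D_{\epsilon'}^n)=n\pi_j\gamma_j\log\frac{1+\gamma_j}{1-\gamma_j}\le4n\pi_j\gamma_j^2=\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\epsilon$, it follows that $\mathbb E[\epsilon_ja_j(W)]\le\beta_j/2$. The average excess risk is therefore at least

$$\frac12\sum_{j\text{ heavy}}\pi_j\gamma_j\beta_j=\frac12\sqrt{\frac{Q}{8n}}\sum_{j\text{ heavy}}\pi_j\ge\frac1{8\sqrt2}\sqrt{\frac Qn}.\qquad∎$$

We now build a network on $\mathsf A$. Regard the weight bits as signs, and give each bit $i$ a color $\psi(i)\in\{1,\dots,n\}$. Let $q_j$ be the probability that $w_{\mathcal C}$ contains a bit of color $j$. If the colors are independent and uniform, the mean of $\frac1n\sum_jq_j$ is

$$\mathbb E\big[1-(1-1/n)^B\big]\ge\mathbb E\big[1-e^{-B/n}\big]\ge(1-e^{-1})M_n.$$

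Fix a coloring for which

$$\frac1n\sum_jq_j\ge(1-e^{-1})M_n.\tag{9}$$

On the example $(j,y)$, every vertex computes a value in $\{-1,0,1\}$. If it reads a bit of color $j$, it takes the first such bit. Otherwise it takes the first nonzero value received from a parent, or $0$ if there is none. The channel $K_v$ is dropout: it keeps the value with probability $\eta_v$ and otherwise outputs $0$.

Let $O$ be the value computed at the readout. The kept neurons have the law of the open neurons. By induction along the graph, $O\ne0$ exactly when the readout or its cluster of kept neurons reads a bit of color $j$. Thus $\Pr(O\ne0)=q_j$ for every $w$. If $w_i=\epsilon_{\psi(i)}$ for all $i$, then $\mathbb EO=\epsilon_jq_j$.

Set $\Lambda=-\sigma yO/\sqrt{q_j}$, with $\Lambda=0$ when $q_j=0$. Then (3) holds, and Lemma 3 applies with $\beta_j=\sigma\sqrt{q_j}$. By (9),

$$\mathcal E_n\ge\frac{\sqrt{1-e^{-1}}}{8\sqrt2}\,\sigma\sqrt{M_n}\ge\frac{\sigma}{15}\sqrt{M_n}.$$

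For the zero-one loss, predict $O$ when it is nonzero, and a uniform sign otherwise. The loss is $\frac12-\frac12y\,\mathbb EO$, so Lemma 3 applies with $\beta_j=q_j/2$. Since $\sqrt{\frac1n\sum_jq_j^2}\ge\frac1n\sum_jq_j$, we get

$$\mathcal E_n\ge\frac{1-e^{-1}}{16\sqrt2}\,M_n\ge\frac{M_n}{40}.\qquad∎$$

### 8.6 Proof of Corollary 1 and the Three Phases

For every $t$,

$$\Pr(B\ge n)\le M_n\le t/n+\Pr(B>t).$$

Also $nM_n$ increases to $\mathbb EB$ as $n\to\infty$. These two facts and Theorem 4 prove the corollary.

On the tree, the root is open with probability $\eta$. Given this, $B$ is the size of the first $L$ generations of a branching process with $\mathrm{Binomial}(k,\eta)$ offspring. We use standard facts about such processes [6].

- If $k\eta<1$, then $\eta/n\le M_n\le\mathbb EB/n\le\eta/((1-k\eta)n)$.
- If $k\eta=1$, the total progeny is at least $t$ with probability of order $t^{-1/2}$. Hence $\sup_LM_n\asymp n^{-1/2}$.
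- If $k\eta>1$, then $\mathbb EB\asymp(k\eta)^L$ and $\mathbb EB^2=O((k\eta)^{2L})$. Jensen's inequality and the Paley–Zygmund inequality give $M_n\asymp\min\{1,(k\eta)^L/n\}$.

Theorem 4 converts these estimates into the table. ∎

### 8.7 Proof of Theorem 5

Fix $C$, and restrict all vectors to the coordinates of $w_C$. Given the earlier restricted iterates and $g_{t,C}$, the iterate $W_{t,C}$ is independent of $S$. Data processing and the chain rule give

$$I_C\le\sum_tI\big(g_{t,C};W_{t,C}\mid W_{0,C},\dots,W_{t-1,C}\big).$$

Bound each term by the mean relative entropy to the reference law $\mathcal N(W_{t-1,C},\tau_t^2\mathrm I)$. This yields

$$I_C\le\sum_t\frac{\alpha_t^2}{2\tau_t^2}\,\mathbb E\|g_{t,C}\|^2.$$

Averaging over $\mathcal C$ weights coordinate $i$ by $p_i$. Theorem 2 completes the proof. ∎

### 8.8 Proofs of Theorem 6 and Corollary 2

**Upper bounds.** Number the gates of each circuit topologically. Let $\xi=(\xi_1,\xi_2,\dots)$ be i.i.d. $\mathrm{Bernoulli}(\eta)$, independent of $(S,W)$. Use this one sequence to open the gates of every circuit. Let $N_w$ be the size of the cluster in circuit $w$. The readout reads only the output gate and the label, so at most $kN_w+1$ gates are explored.

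Define a prefix-free code $\Gamma(w,\xi)$ as follows. Write the number of explored gates in unary. Then list these gates in topological order, marking each as open or closed. For each open gate, record its truth table, its input bits, and the positions of its parents in the list. The length is

$$O\big((N_w+1)\log(d(N_w+2))\big),\tag{10}$$

with a constant depending only on $k$ and $k_0$.

By the last remark of 8.2, this code determines $H_0$. So there is a single function $F$ such that for every circuit $w$ and every $z$,

$$\ell(w,z)-\tfrac12=\mathbb E_\xi F(\Gamma(w,\xi),z),\qquad\mathbb E_\xi F(\Gamma(w,\xi),z)^2\le\tfrac14.$$

For fixed $\xi$, apply Lemma 2 to the hypothesis $\Gamma(W,\xi)$. Its mutual information with $S$ is at most its entropy, which is at most its expected length. Averaging over $\xi$ as in 8.3 gives

$$G^2\le\frac1{2n}\,\sup_w\,\mathbb E_\xi\,\mathrm{length}(\Gamma(w,\xi)).$$

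Each open gate exposes at most $k$ new gates. Thus $N_w$ is stochastically dominated by the total progeny of a $\mathrm{Binomial}(k,\eta)$ branching process. If $k\eta<1$, this progeny has a finite second moment, so (10) has mean $O(\log d)$. This proves part 1.

In general $N_w\le k^L$, and counting open paths to the output gives $\mathbb EN_w\le\eta Q_L$. So (10) has mean $O(Q_L(L+\log d))$. This proves part 2.

**Lower bound.** Take a complete $k$-ary tree with levels $0,\dots,L-1$, where level $0$ is the output gate. The input encodes symbols $x_0,\dots,x_{L-1}\in\{0,\dots,k\}$, with $k_0$ bits each. Every gate $v$ stores a sign $w_v$. A gate at level $i$ outputs its stored sign if $x_i=0$ or $i=L-1$. Otherwise it copies its parent number $x_i$.

For a gate $v$ at level $i$, consider the input that spells out the path to $v$ and then consists of zeros. On this input the circuit outputs $w_v$ after $i+1$ noisy steps. The loss is

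$$\tfrac12-\tfrac12\,y\,w_v\,\eta^{(i+1)/2}.$$

There are fewer than $k^L\le n$ gates. Lemma 3 therefore applies to this family of circuits, with $\sum_v\beta_v^2=\eta Q_L/4$. The generalization error of an empirical risk minimizer over the family is at least its excess risk within the family. This proves part 3.

If $k\eta\ge1$, then $Q_L\ge L$. Taking $d=k_0L$, $n=k^L$ and $L\to\infty$ rules out a uniform bound $O(\sqrt{(\log d)/n})$. This proves Theorem 6.

**Corollary 2.** Suppose every Boolean function can be computed at depth $L$ with error at most $1/3$. Draw $n=2^d$ uniform inputs with independent uniform labels. Let the algorithm output such a circuit for the function that takes the majority label at each observed input.

The test risk is $1/2$. At each observed input, the training loss is at most $1/2$ on average. At an input observed exactly once, it is at most $1/3$. The expected number of such inputs is $n(1-1/n)^{n-1}\ge n/e$, so $G\ge1/(6e)$.

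Part 2 now gives $Q_L(L+\log d)=\Omega(2^d)$. Since $Q_L=O((k\eta)^L)$, the stated bound on $L$ follows. ∎

## 9 Conclusions

A noisy network is an average over its percolation clusters, and its worst-case learning curve is set by the number of weights in a cluster. This gives a necessary and sufficient condition for learnability. It also shows how pooling lets an exponential discount coexist with a small training error. Three questions remain. (1) What is the exact rate for the zero-one loss on a general graph? (2) What is the rate for bit-flip circuits of unlimited depth when $k\eta$ is slightly larger than one? (3) Can the coefficients $\eta_v$ be replaced by smaller ones that depend on the activations a trained network actually produces?
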